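# Information Cascades When Players Disagree About the Revealing Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players guess a binary state in turn, each seeing a private signal and all earlier guesses. Wrong cascades can be broken if player $t$ reveals his signal with a small probability $p_t$. When all players misjudge these probabilities by the same factor, learning at a polynomial rate is known to survive in a window whose endpoints have ratio $\gamma$, the likelihood ratio of one signal. We ask what happens when players misjudge them by different factors. For two beliefs we find the thresholds in closed form. Two beliefs that both fail can succeed together, and the ratio can be pushed arbitrarily close to $\gamma^5$. For $\gamma\ge2$, no finite mixture of beliefs exceeds $\gamma^5$. Disagreement can even be better than being right: for every $\gamma$, a mixture of two wrong beliefs beats the optimal Bayesian error constant of Peres, Rácz, Sly and Stuhl. No common belief does so.

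## 1 Introduction

People who decide in sequence often copy their predecessors, and a few early mistakes can then be repeated forever [3, 5]. In the standard experiment [1], an urn holds two marbles of one color and one of another. Each player privately draws a marble, replaces it, and announces a guess of the majority color. Once one color leads by two announcements, rational players ignore their own draws. This is an *information cascade*, and it may be wrong.

Peres, Rácz, Sly and Stuhl [11] showed that rare *revealers*, who simply announce their draws, repair this failure. If player $t$ is a revealer with probability $c/t$, for a suitable $c$, the error probability is of order $1/t$, and they found the best constant. Their players know $c$. Huleihel and Shayevitz [10] let the players believe that it is $\rho c$, and found two thresholds in $\rho$ outside which the learning rate is zero. For the three-marble urn these are about $0.69$ and $1.39$.

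The players in [10] are wrong, but they all agree on the same wrong number. We ask whether this matters: **what happens if different players hold different mismatched beliefs?**

It matters a great deal. A player who thinks that revealers are rare gains little confidence from a long run of identical guesses, so one contrary guess can send him back to his own signal. A player who thinks that they are common holds firm. With both kinds present, a revealer can start a short dispute. The dispute produces many contrary guesses if the cascade is wrong and few if it is right. Thus the first kind of player amplifies the evidence, while the second kind accumulates it.

**Main Contributions.** We determine the sharp thresholds for every mixture of two beliefs. Mixing always widens the range of true rates that can be tolerated. For the three-marble urn the range grows from a factor of $2$ to nearly $32$, and $32$ is the supremum over all finite mixtures. We then show that mixed populations beat the optimum of [11]. For the same urn with $c=19$, every common belief, including the correct one, has error at least $t^{-0.55}$ for large $t$. A mixture of two beliefs, each with learning rate zero on its own, has error asymptotic to $19/(3t)$.

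**Related work.** The closest papers are [10, 11]. Bohren [6] found an earlier two-threshold phenomenon for a commonly misperceived, constant share of uninformed agents. Bohren and Hauser [7] developed a general theory of long-run beliefs with several misspecified types. There, agents who ignore the history form a fixed positive share of the population, whereas we study a vanishing share and the decay of the error.

The idea that a bias can help by making actions more informative appears in Bernardo and Welch [4]. Arieli et al. [2] prove such a benefit for unbounded signals and a common misspecification. In our setting a common misspecification cannot improve the optimal constant. Sufficiently diverse preferences or priors can prevent cascades altogether [8, 12], while our players share both.

We borrow fractional powers of likelihood ratios and a change of measure from [10, 11]. Exponential drift estimates [9] and periodic correctors are standard tools.

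## 2 Problem Setup

The state $\theta\in\{\pm1\}$ is uniform. Given $\theta$, the signals $X_t$ are independent and equal $\theta$ with probability $a\in(1/2,1)$. Put $b=1-a$ and $\gamma=a/b$. Player $t$ sees $X_t$ and the earlier guesses, and announces $Z_t$. With probability $p_t$, independently of everything else, he is a revealer and $Z_t=X_t$.

A *belief* is a sequence $\mathcal Q=(q_t)$ in $(0,1]$. A non-revealer with belief $\mathcal Q$ uses the mismatched MAP rule of [10]. That is, he acts optimally on the assumption that the revealing probabilities are $q_t$ and that everyone knows it. Let $x_t$ be the base-$\gamma$ log-likelihood ratio that he assigns to $Z_1,\dots,Z_t$. He announces $\operatorname{sign}x_{t-1}$ if $|x_{t-1}|>1$, and $X_t$ otherwise. By Bayes' rule, $x_0=0$ and

$$
x_t-x_{t-1}=\begin{cases}\epsilon_tZ_t,&Z_tx_{t-1}>1,\\ Z_t,&\text{otherwise,}\end{cases}
\qquad \epsilon_t=\log_\gamma\frac{1-bq_t}{1-aq_t}\in(0,1].\tag{1}
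$$

Unless stated otherwise, $p_t=\min(c/t,1)$ with $c>0$. A *population* consists of factors $0<r_1<\dots<r_k$ and positive weights $w_1,\dots,w_k$ summing to one. Each non-revealer independently has type $j$ with probability $w_j$, and then holds the belief $q^j_t=\min(r_jc/t,1)$. Thus $k$ copies $x^1,\dots,x^k$ of (1) are driven by the same guesses. The case $k=1$ is the model of [10].

Write $\mathsf P_{e,t}=\mathbb P(Z_t\ne\theta)$. The *learning rate* is $\liminf_t(-\log\mathsf P_{e,t})/\log t$. Let

$$
\rho_0=\frac{\log\gamma}{\gamma-1},\qquad \rho_1=\gamma\rho_0,\qquad
\kappa=\Big[1+\frac{\gamma-1}{\log\gamma}\Big(\log\frac{\gamma-1}{\log\gamma}-1\Big)\Big]^{-1}.
$$

The following results are our benchmarks. Our proofs do not rely on them.

**Theorem 1** ([11, Theorem 1.1], [10, Theorem 5]). *If all players hold the correct belief, the infimum of $\limsup_t t\,\mathsf P_{e,t}$ over all sequences $(p_t)$ is $\kappa$. For a population with $k=1$, the learning rate is positive if and only if $\rho_0<r_1<\rho_1$.*

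## 3 Main Results

We begin with $k=2$ and write $w=w_2$. For $\mu\in\{a,b\}$ define

$$
m(\mu)=1+z+\frac{z^2}{w},\qquad\text{where } z=z(\mu)=\frac{(1-w)\mu}{1-(1-w)\mu},
$$

and set

$$
\rho_+=r_1+\frac{r_2-r_1}{m(b)},\qquad \rho_-=r_1+\frac{r_2-r_1}{m(a)}.
$$

**Theorem 2 (Two beliefs).**

- *If $\rho_+>\rho_0$ and $\rho_-<\rho_1$, the learning rate is positive.*
- *If $\rho_+<\rho_0$ or $\rho_->\rho_1$, then $\liminf_t\mathsf P_{e,t}>0$.*

The number $m(\mu)$ is the mean number of contrary guesses in a dispute when each signal opposes the cascade with probability $\mu$. As far as the thresholds are concerned, the population acts like the single factor $\rho_+$ in a right cascade and like the smaller factor $\rho_-$ in a wrong one.

For example, let $\gamma=2$. The factors $1/2$ and $2$ both fail alone. Mixed equally they give $m(b)=32/25$ and $m(a)=2$. Then $\rho_+\approx1.67$ and $\rho_-=1.25$, so learning occurs.

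Now hold the beliefs, that is, the products $r_jc$, fixed and vary the true $c$. Learning occurs on an interval whose endpoints have ratio $\gamma\rho_+/\rho_-$. Since $1<z(a)/z(b)<\gamma^2$, this ratio lies strictly between $\gamma$ and $\gamma^5$. Moreover, if $w\to0$, $r_1\to0$ and $wr_2\to\bar r>0$, then

$$
\rho_+\to\gamma^2\bar r,\qquad \rho_-\to\gamma^{-2}\bar r,\tag{2}
$$

so the ratio tends to $\gamma^5$. For $\gamma\ge2$, further beliefs do not improve on this.

**Theorem 3 (Many beliefs).** *Let $\gamma\ge2$, let $k$ be arbitrary, and put $\bar r=\sum_jw_jr_j$. If $\bar r<\gamma^{-2}\rho_0$ or $\bar r>\gamma^2\rho_1$, then $\liminf_t\mathsf P_{e,t}>0$.*

Both bounds are sharp by (2). In particular, no fixed finite mixture learns under two values of $c$ whose ratio exceeds $\gamma^5$.

We turn to the speed of learning. Put $g=\sqrt\gamma$ and

$$
\kappa'=\frac{g^3+1}{(g^4-1)(g-1)-(g^3-1)\log g}.
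$$

**Theorem 4 (Disagreement beats the truth).** *For every $\gamma>1$ we have $0<\kappa'<\kappa$. Whenever $bc>\kappa'$, there is a population of two types, with $r_1=\rho_0$ and $r_2>\rho_1$, such that $t\,\mathsf P_{e,t}\to bc$.*

| $\gamma$ | 2 | 3 | 10 |
|---|---|---|---|
| $\kappa$ | 11.62 | 3.70 | 0.413 |
| $\kappa'$ | 6.29 | 1.74 | 0.182 |

Bayesian players err when a right cascade meets unusually many revealers against it, or a wrong cascade unusually few. Disputes separate these two situations, since by (2) they can be about $\gamma^4$ times larger in the second. In a typical right cascade, disputes become rare and cost nothing to leading order.

The gain needs disagreement.

**Theorem 5 (Common beliefs).** *Let $(p_t)$ be arbitrary, and let all players share an arbitrary belief $\mathcal Q$. If $p_t\le c/t$ for large $t$, then $\mathsf P_{e,t}\ge t^{-bc/\kappa-o(1)}$. In all cases, $\limsup_t t\,\mathsf P_{e,t}\ge\kappa$.*

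This does not follow from the optimality of the MAP rule, because changing the belief also changes what later players observe. Indeed, that reasoning would rule out Theorem 4 as well.

## 4 Proof of Main Results

By symmetry we condition on $\theta=+1$. Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_t$. The letter $\sigma$ denotes a sign, and $\mu_+=b$, $\mu_-=a$ are the probabilities that a signal opposes $\sigma$. Constants $C$ may change from line to line and depend on fixed parameters, but not on time or history. The increments $\epsilon^j_t$ are nonincreasing in $t$ and nondecreasing in $j$, and

$$
\epsilon_t^j=v_jp_t+O(t^{-2}),\qquad v_j=\frac{br_j}{\rho_0}=\frac{ar_j}{\rho_1}.\tag{3}
$$

Call time $t$ *$\sigma$-calm* if all the *heights* $\sigma x_t^j$ exceed $1$, and *calm* if this holds for some $\sigma$. Relative to $\sigma$, a guess $-\sigma$ is a *dissent*. After a $\sigma$-calm time $t$, a dissent has probability $\mu_\sigma p_{t+1}$.

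**Lemma 1.**

(a) *For $1\le n\le t$, $\ \sigma x_t^j\le\max(\sigma x_n^j,2)+C\log(t/n)$.*

(b) *$\sigma x_t^j\le(\sigma x_t^k)^++C$.*

(c) *After a non-calm time, each guess has conditional probability at least $b\min_jw_j$, and the wait for a calm time has a uniformly exponential tail. Consequently*

$$
\mathbb P(t\text{ not calm})\le Ce^{-t/C}+C\sum_{n<t}e^{-(t-n)/C}\,\mathbb P(n\text{ calm},\ n+1\text{ not calm})=O(1/t).\tag{4}
$$

(d) *For every $R$ and integer $K\ge3$ there is $\pi>0$ with the following property for large $n$. If $\sigma x_n^k\ge-R$, then with conditional probability at least $\pi$, time $3n$ is $\sigma$-calm and all guesses in $(3n,Kn]$ equal $\sigma$.*

*Proof.* (a) By (1), $\max(\sigma x^j,2)$ grows by at most $\epsilon^j_i\le C/i$ at step $i$.

(b) Take $\sigma=+$ and suppose $x_t^j>1$. Let $n\le t$ be the last time at which $x^j$ entered $(1,\infty)$, so $x_n^j\le2$. By (1), $x^j-x^k$ is nonincreasing on $[n,t]$. Let $n'$ be the first time in $[n,t]$ with $x^k\ge-1$, or $n'=t$ if there is none. It suffices to bound $x^j_{n'}$, and we may assume $n'>n$.

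Let $N_\pm$ count the guesses $\pm1$ in $(n,n']$. Then $0\ge x^k_{n'}\ge x_n^k+N_+-N_-$. Hence, using (a),
$$x^j_{n'}\le2+\epsilon_n^j(N_+-N_-)\le2+\epsilon_n^j|x_n^k|\le C.$$

(c) At a non-calm time some type has $\sigma x^j\ge-1$. That type guesses $\sigma$ with probability at least $b$, and so does a revealer. Choosing $\sigma$ with $\sigma x^k\ge0$, part (b) shows that boundedly many consecutive guesses $\sigma$ produce a calm time. This gives the tail bound. Decomposing at the last calm time gives (4), in which the last probability is at most $p_{n+1}$.

(d) By (a) and (b), there is an integer $R'$ that bounds both $-\sigma x^j$ on $[n,3n]$ and the sum of $\epsilon^j_i$ over that interval. With probability bounded below, $(n,2n]$ contains $2R'$ revealers with signal $\sigma$. Then some time in $[n,2n]$ is not $(-\sigma)$-calm. From the first such time, $R'+2$ guesses $\sigma$ lead to a $\sigma$-calm time, and they have probability bounded below. So does the event that no further revealer appears by time $Kn$. ∎

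The dynamics are discontinuous at integer heights. To handle this, for small $\delta>0$ fix a smooth $1$-periodic function $\varphi:\mathbb R\to[0,1]$ that equals $1$ within $\delta$ of $\mathbb Z$ and $0$ at distance more than $2\delta$. Put $\zeta(u)=\int_0^u\varphi-u\int_0^1\varphi$. Then $\zeta$ is $1$-periodic and

$$
|\zeta|\le4\delta,\qquad \zeta'\ge\varphi-4\delta.\tag{5}
$$

### 4.1 Proof of Theorem 2

We prove a criterion for general $k$, which also yields Theorem 3.

Fix $\sigma$, non-integer heights $h_j>1$ for $j<k$, and $h_k=\infty$. An *ideal dispute* starts with one dissent and then follows the dynamics with $p=\epsilon=0$ until all heights exceed $1$.

Say that a type has *depth* $0,1,2$ or $3$ when its height lies in $(1,\infty)$, $(0,1)$, $(-1,0)$ or $(-2,-1)$, respectively. It guesses $\sigma$ at depth $0$, follows its signal at depths $1$ and $2$, and dissents at depth $3$. Type $j$ stays at depth $0$ through the first $s_j=\lceil h_j\rceil-2$ dissents. Each later dissent raises its depth by one, up to $3$, and each guess $\sigma$ lowers it by one, down to $0$.

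Three consecutive guesses $\sigma$ end the dispute, and each has probability at least $w_k$. So its length has a uniformly exponential tail. If it contains $N$ dissents, including the first, type $j$ loses height $\min(N,s_j)$ in total.

For a probability vector $\alpha$ with $\alpha_k>0$, put

$$
L_\sigma(s)=\mathbb E\sum_j\alpha_j\min(N,s_j).
$$

Call $\sigma$ *stable* if $\alpha\cdot v>\mu_\sigma\sup_sL_\sigma(s)$ for some such $\alpha$. Call it *unstable* if $\alpha\cdot v<\mu_\sigma\inf_sL_\sigma(s)$ for some such $\alpha$.

**Proposition 1.** *If $+$ is stable and $-$ is unstable, the learning rate is positive. If $+$ is unstable or $-$ is stable, then $\liminf_t\mathsf P_{e,t}>0$.*

To deduce Theorem 2, let $k=2$ and $\mu=\mu_\sigma$. If $s_1\ge1$, then $N=1$. If $s_1=0$, the dissent probability is $(1-w)\mu$ when type 1 has depth $1$ or $2$, and $1-w$ when it has depth $3$. From depth $D\in\{1,2\}$ there are on average $z$ excursions to $D+1$ before the move to $D-1$. Each excursion to depth $3$ contains on average $1/w$ dissents. Thus
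$$\mathbb EN=1+z(1+z/w)=m(\mu).$$
With $\alpha=(1-1/m(\mu),\,1/m(\mu))$ we get $L_\sigma(s)=1$ for every $s$. By (3), $\alpha\cdot v/\mu_\sigma$ equals $\rho_+/\rho_0$ for $\sigma=+$ and $\rho_-/\rho_1$ for $\sigma=-$. Theorem 2 follows, and it remains to prove Proposition 1.

#### 4.1.1 Exit times

Let $\sigma$ be stable or unstable, and let $\eta>0$ be the gap in the defining inequality. Put $U_t=\pm\sum_j\alpha_j\sigma x_t^j$, with the plus sign in the stable case. Let $t$ be $\sigma$-calm with heights $h_j$, where $h_k\ge R$, and let $T$ be the next calm time. We claim that

$$
\mathbb E[U_T-U_t\mid\mathcal F_t]\ge p_{t+1}\Big(\eta-C_0\sum_j\varphi(h_j)-o(1)\Big).\tag{6}
$$

Here $C_0$ does not depend on $\delta$, and $o(1)$ is uniform in the history as $t,R\to\infty$ with $\delta$ fixed.

Since $|U_T-U_t|\le T-t$, Lemma 1(c) and (3) show that the left side is always at least $-Cp_{t+1}$. This covers the case in which some $h_j$ is within $\delta$ of an integer.

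Otherwise, condition on a dissent at time $t+1$ and fix $l$. For large $t$ and $R$, the actual and ideal disputes give every type the same decision rule during their first $l$ steps, as long as their guesses agree. They can therefore be coupled over these steps except with probability $O(l/t)$. Both lengths have uniformly exponential tails, so the mean loss in $\sum_j\alpha_jh_j$ is $L_\sigma(s)+o(1)$. Without a dissent, the gain is $(\alpha\cdot v+o(1))p_{t+1}$. This proves (6).

Set $\widetilde U_t=U_t+C_0\sum_j\zeta(\sigma x^j_t)/v_j$. By (3), (5) and (6), for small $\delta$ and then large $R$ and $t\ge t_0$,
$$\mathbb E[\widetilde U_T-\widetilde U_t\mid\mathcal F_t]\ge\eta p_{t+1}/2.$$
For small $\lambda>0$ put $\xi=\lambda c\eta/8$, and define $Y_t=t^\xi e^{-\lambda\widetilde U_t}$ at calm times. The increment $\Delta=\log(Y_T/Y_t)$ has conditional mean at most $-\lambda\eta p_{t+1}/5$. By Lemma 1(c), $\mathbb E[\Delta^2e^{|\Delta|}\mid\mathcal F_t]=O(\lambda^2p_{t+1})$. Hence $\mathbb E[Y_T\mid\mathcal F_t]\le Y_t$ when $\lambda$ is small.

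At a non-calm time, define $Y_t$ as the conditional mean of $Y$ at the next calm time. By Lemma 1(c), $Y_t$ is always within constant factors of $t^\xi e^{-\lambda U_t}$. It is a supermartingale as long as $t\ge t_0$ and $\sigma x^k_t\ge R$.

Start at $n\ge t_0$ with $h=\sigma x_n^k\ge R$, and let $\tau$ be the first later time with $\sigma x^k<R$. Whenever $h_k\ge0$, Lemma 1(b) gives $\alpha_kh_k-C\le\sum_j\alpha_jh_j\le h_k+C$. Optional stopping therefore gives, for $t\ge n$,

$$
\mathbb P(\tau>t\mid\mathcal F_n)\le Ce^{\lambda h}(n/t)^\xi\qquad(\sigma\text{ unstable}),\tag{7}
$$

$$
\mathbb P(t\le\tau<\infty\mid\mathcal F_n)\le Ce^{-\lambda\alpha_kh}(n/t)^\xi\qquad(\sigma\text{ stable}).\tag{8}
$$

#### 4.1.2 Learning

Suppose $+$ is stable and $-$ is unstable. Choose $R\ge2$, $t_0$ and $\xi$ that serve both signs. For a large integer $K$ and then a large constant $S_0$, define
$$S_{i+1}=\inf\{t\ge KS_i:\ |x^k_t|<R\}.$$

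Let $i\ge1$ and $S_i<\infty$. By Lemma 1(d), with conditional probability at least $\pi$ we have $x^k_{KS_i}\ge cv_k\log(K/3)$. Choose $K$ so large that (8) then bounds the probability of ever falling below $R$ by $1/2$. Thus $\mathbb P(S_{i+1}=\infty\mid\mathcal F_{S_i})\ge\pi/2$.

For all $i\ge0$, Lemma 1(a) gives $|x^k_{KS_i}|\le C$. On $[KS_i,S_{i+1})$, the process $x^k$ stays in $[R,\infty)$ or stays in $(-\infty,-R]$. By (7) and (8), for $t\ge S_i$ each of the events
$$\{t<S_{i+1}<\infty\},\qquad\{t<S_{i+1},\ x_t^k<R\}$$
has conditional probability at most $C(S_i/t)^\xi$.

Integrating the first bound shows that, for small $\xi'\in(0,\xi)$ and $i\ge1$,
$$\mathbb E[(S_{i+1}/S_i)^{\xi'};\,S_{i+1}<\infty\mid\mathcal F_{S_i}]\le1-\pi/4.$$
For $i=0$ this expectation is finite. The second bound now gives
$$\mathbb P(x_t^k<R)\le Ct^{-\xi'}\sum_i\mathbb E[S_i^{\xi'};S_i<\infty]=O(t^{-\xi'}).$$
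Finally, $\mathsf P_{e,t+1}\le\mathbb P(x_t^k<R)+\mathbb P(t\text{ not calm})+p_{t+1}$, and (4) applies.

#### 4.1.3 Failure

Since $\mathsf P_{e,t+1}\ge(1-p_{t+1})w_k\,\mathbb P(x^k_t<-1)$, it suffices to bound the last probability below.

Suppose $-$ is stable. If the first $n$ signals are all wrong, then $-x_n^k$ is as large as we wish for large $n$. By (8), with positive probability $x^k$ then stays at or below $-R$ forever.

Suppose $+$ is unstable, and let $K\ge6$ and $t$ be large. If $x^k\ge R$ throughout $[t/K,t/3]$, take the least $n$ of the form $2^it_0$ such that $x^k\ge R$ on $[n,t/3]$. Then $n\le2t/K$. By minimality and Lemma 1(a), $x_n^k\le C$, with $C$ independent of $K$. Summing (7) over $n$ bounds the probability of this event by $CK^{-\xi}$, which is at most $1/2$ for large $K$.

On the complement, apply Lemma 1(d) with $\sigma=-$ at the first $n\in[t/K,t/3]$ with $x_n^k<R$. This gives $\mathbb P(x_t^k<-1)\ge\pi/2$ and proves Proposition 1. ∎

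### 4.2 Proof of Theorem 3

Take $\alpha_j=w_j$. By (3) and Proposition 1, it suffices to prove that
$$L_-(s)\le\gamma^2\quad\text{and}\quad L_+(s)\ge\gamma^{-2}\quad\text{for all }s.$$

Let $B_i=\sum_{j:s_j\ge i}w_j$ and $B=B_1$. Then $L_\sigma=\mathbb E\sum_{i\le N}B_i$, so we regard $B_i$ as the cost of the $i$th dissent. If $B=1$, then $L_\sigma=1$. Otherwise the types with $s_j=0$ share a depth $D$. This is the largest depth of any type, and the dispute ends when $D=0$. Let $d$ denote the conditional probability that the next guess is a dissent.

#### 4.2.1 Upper bound: wrong cascades

After $i$ dissents, $d\le(1-B_i)a$ if $D\le2$, and $d\le1-B_i$ if $D=3$. The next dissent costs at most $B_i$. Define $u(0)=0$ and $u(D)-u(D-1)=\gamma^{3-D}$.

The accumulated cost plus $u(D)$ is a supermartingale. Indeed, for $D\in\{1,2\}$,
$$d\,(B_i+\gamma^{2-D})\le a\gamma^{2-D}=b\gamma^{3-D}\le(1-d)\gamma^{3-D},$$
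and for $D=3$ we have $dB_i\le1-d$. Conditioning on the guess that follows the first dissent,
$$L_-\le B+(1-B)a\,(B+\gamma^2+\gamma)\le2B+(1-B)\gamma^2\le\gamma^2.$$

#### 4.2.2 Lower bound: right cascades

Since $L_+\ge B$, assume $B<\gamma^{-2}\le1/4$. For $D\in\{1,2\}$ we have $(1-B)b\le d\le b$. Hence $d/(1-d)\ge z:=(1-B)/(\gamma+B)$. Also, by gambler's ruin, $D$ reaches $3$ with probability at most $1/(1+\gamma+\gamma^2)$.

Let $\nu_D$ be the mean number of moves from $D$ to $D-1$. Then $\nu_1=1$. Moves from $D$ to $D+1$ are as numerous as moves back, so $\nu_{D+1}\ge z\nu_D$ and $\nu_3\ge z^2$.

When $D=3$, the last guess was a dissent, say the $i$th, with $i\ge3$. The weight at depth $0$ is then exactly $B_i$. So $1-d=B_i+aM$, where $M$ is the weight at depths $1$ and $2$. Summing over the steps taken from $D=3$ gives
$$z^2\le\nu_3\le L_+-B+a\,\mathbb E\textstyle\sum M.$$

Only types with $s_j\ge1$, of total weight $B$, contribute to this sum. Once such a type has first left depth $0$, the difference between $D$ and its depth never increases. It decreases at each dissent that occurs while $D=3$ and the type has depth $1$ or $2$. So there are at most two such dissents per type. As $d\ge1-B$ when $D=3$,
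$$a\,\mathbb E{\textstyle\sum M}\le\frac{2aB}{(1-B)(1+\gamma+\gamma^2)}\le\frac{4B}{21(1-B)}.$$
Furthermore, $\gamma^{-2}-z^2=\gamma^{-2}(1-\gamma z)(1+\gamma z)\le\frac38B(2-B)$. Therefore
$$L_+-\gamma^{-2}\ge B\Big[1-\frac38(2-B)-\frac4{21(1-B)}\Big]\ge0,$$
because the bracket is concave and is positive at $B=0$ and $B=1/4$. ∎

### 4.3 Proof of Theorem 4

#### 4.3.1 Comparing the constants

The function $f(u)=u\log(u/\gamma)-u+\gamma$ is positive and decreasing on $(0,\gamma)$. We have $1/\kappa=f\big(\frac{\gamma-1}{\log\gamma}\big)$ and $g<\frac{\gamma-1}{\log\gamma}<\gamma$, so $1/\kappa<f(g)$. Using $\log g\ge2(g-1)/(g+1)$,

$$
(g^3+1)\Big(\frac1{\kappa'}-f(g)\Big)=(g^4-g^3+g+1)\log g-(g^2-1)\ge\frac{(g-1)^2(2g^3-g-1)}{g+1}>0.
$$

Thus $0<\kappa'<\kappa$.

#### 4.3.2 The population and a supermartingale

Fix $\Lambda$ with $1/c<\Lambda<b/\kappa'$. For $\chi>2$ put $\omega=(\chi^2-\chi-1)/(\chi-1)>1$. We can choose $\chi\in(2,g+1/g)$ and $\lambda_+,\lambda_-,V>0$ so that, for both signs,

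$$
g^{-\sigma}/\omega-1+\sigma\lambda_\sigma<0,\qquad
\mu_\sigma-bg+\sigma(b\log g+\lambda_\sigma V)>\Lambda.\tag{9}
$$

To see this, first take $\chi=g+1/g$. The first expression vanishes for
$$\lambda_-=\frac{g-1}{g^4-g^3+g^2-g+1},\qquad\lambda_+=g^3\lambda_-.$$
With $V=b(g^2-1-2\log g)/(\lambda_++\lambda_-)$, the second expression equals $b/\kappa'$ for both signs. A small perturbation gives (9).

Let type 2 have weight $w$, and choose the factors so that $v_1=b$ and $v_2=V/w$. Then $r_1=\rho_0$, and $r_2>\rho_1$ for small $w$. Write $x=x^1$ and $y=x^2$. We take first $\delta$ small, then $w$ small compared with $\delta$, and then $t$ large. In this subsection, constants in $O(\cdot)$ depend on none of these three, and $o(1)$ refers to $t\to\infty$.

Define $\psi_0=\psi_1=1$, $\psi_2=\chi-1$, and $\psi_{n+1}=\omega\psi_n$ for $n\ge2$. Then $\psi_{n-1}+\psi_{n+1}=\chi\psi_n$ for $n=1,2$. With $\{u\}$ the fractional part of $u$, let

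$$
\beta(u)=1+(\omega-1)\Big(1-\frac{\{u\}}\delta\Big)^+,\qquad
\psi(u)=\begin{cases}1,&u>1,\\ \psi_{\lceil1-u\rceil}\,\beta(u),&u\le1.\end{cases}
$$

These definitions give three properties.

- For $|u|\le1$, including the integers, $\psi(u-1)+\psi(u+1)\le\chi\psi(u)$.
- For $u<-1$, $\psi(u)=\omega\psi(u+1)\ge\psi_3>1$. Also $\log\psi$ is Lipschitz on $(-\infty,-1)$, since the jumps of $\beta$ cancel those of $\psi_{\lceil1-u\rceil}$.
- For $u>1$, $\psi(u-1)\le1+\omega\varphi(u)$.

Put $F=\min(F^+,F^-)$, where

$$
F^\sigma(x,y)=g^{-x}\,\psi(\sigma x)\exp\Big\{-w\lambda_\sigma y+\delta\lfloor2-\sigma y\rfloor^+-\frac\omega b\,\zeta(\sigma x)\Big\}.
$$

If $\sigma y\le1$, the exponent in $F^{-\sigma}$ exceeds that in $F^\sigma$ by at most $O(\delta)$, provided $w|\lambda_+-\lambda_-|\le\delta$. Since $\psi_3>1$, it follows that

$$
F^{-\sigma}\le e^{-\delta}F^\sigma\qquad\text{when }\sigma x<-1\text{ and }\sigma y\le1.\tag{10}
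$$

We claim that $F_t=F(x_t,y_t)$ satisfies, for large $t$,

$$
\mathbb E[F_{t+1}\mid\mathcal F_t]\le(1-\Lambda p_{t+1})F_t.\tag{11}
$$

Let $\sigma$ attain the minimum at time $t$. By (10), one of the following four cases holds. We use $F_{t+1}\le F^\sigma(x_{t+1},y_{t+1})$ unless stated otherwise, and the identity $a/g=bg=1/(g+1/g)$.

*Case 1: $|x|\le1$.* The next guess is $+1$ with probability $a+O(w)$, and $x$ moves by $\pm1$. By the first property, the mean of $F_{t+1}/F_t$ is at most $e^{\delta+O(w)}\chi/(g+1/g)<1$.

*Case 2: $\sigma x>1\ge\sigma y$.* A guess $\sigma$ multiplies $F^\sigma$ by $e^{-\delta+O(w)+o(1)}$. A dissent has probability at most $w+o(1)$ and multiplies it by $O(1)$. The mean ratio is at most $e^{-\delta}+O(w)+o(1)$.

*Case 3: $\sigma x<-1$ and $\sigma y>1$.* A guess $\sigma$ has probability $w+o(1)$ and gives the factor $g^{-\sigma}/\omega+o(1)$. A dissent gives the factor $e^{\sigma w\lambda_\sigma}+o(1)$, and a further $e^\delta$ if $\sigma y$ falls into $(0,1]$. In that event we pass to $F^{-\sigma}$, and (10) removes the further factor. The mean ratio is at most
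$$1+w\,(g^{-\sigma}/\omega-1+\sigma\lambda_\sigma)+O(w^2)+o(1).$$

In Cases 1–3, using (9) for Case 3, the mean ratio is eventually below a constant smaller than $1$. This gives (11), because $p_t\to0$.

*Case 4: $\sigma x>1$ and $\sigma y>1$.* Write $p=p_{t+1}$. With probability $1-\mu_\sigma p$ the guess is $\sigma$, and by (3) the factor is
$$1-p\,[\sigma(b\log g+\lambda_\sigma V)+\omega\zeta'(\sigma x)+o(1)].$$
Otherwise the factor is at most $g^\sigma(1+\omega\varphi(\sigma x))e^{\delta+O(w)}$. Since $\mu_\sigma g^\sigma=bg<1$, (5) shows that the $\zeta'$ term absorbs the $\varphi$ term. The mean ratio is at most
$$1-p\,[\mu_\sigma-bg+\sigma(b\log g+\lambda_\sigma V)-O(\delta+w)-o(1)],$$
and (9) gives (11).

#### 4.3.3 The error probability

By Lemma 1(b), $F_t$ is bounded below by a positive constant on $\{y_t\le2\}$. So (11) gives

$$
\mathbb P(y_t\le2)=O(t^{-c\Lambda}),\qquad c\Lambda>1.\tag{12}
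$$

In particular, almost surely $y_t>2$ for all large $t$.

Next we show that $x_t\to\infty$ in probability. Let $W_i$ indicate that player $i$ is a revealer with a wrong signal. If $y_{i-1}>2$, then (1) gives

$$
\max(x_i,1)-\max(x_{i-1},1)\ge\epsilon_i^1-W_i-\epsilon_i^1\,\mathbf 1\{W_i=1\text{ or }i-1\text{ is not calm}\}.
$$

By (4), the last term has mean $O(i^{-2})$. Hence, with probability tending to one,
$$\max(x_t,1)\ge\max_{\sqrt t\le n\le t}\ \sum_{i=n+1}^t(\epsilon^1_i-W_i).$$
The summands are independent and bounded. Their means are $O(i^{-2})$ because $v_1=b$, and their total variance tends to infinity. By the invariance principle, the maximum divided by the total standard deviation converges in law to the maximum of Brownian motion on $[0,1]$. That limit is almost surely positive, so $x_t\to\infty$ in probability.

A calm time $n$ is followed by a non-calm time only if $\min(x_n,y_n)\le2$ and player $n+1$ is a revealer. This has probability $o(1/n)$, so (4) improves to $o(1/t)$. Together with (12), time $t$ is $+$-calm with probability $1-o(1/t)$. Therefore $\mathsf P_{e,t+1}=bp_{t+1}+o(1/t)$. ∎

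### 4.4 Proof of Theorem 5

Assume $p_t\le c/t$ for large $t$. Let $v=(a-b)/\log\gamma\in(b,a)$, and note that
$$v\log(v/\mu)-v+\mu=b/\kappa\qquad\text{for both }\mu=a\text{ and }\mu=b.$$

Define a law $\widetilde{\mathbb P}$ using independent marks $W_i\sim\mathrm{Bernoulli}(vp_i)$. If $|x_{i-1}|>1$, player $i$ opposes the sign of $x_{i-1}$ exactly when $W_i=1$. Otherwise he follows his signal, as under $\mathbb P$. We first show that

$$
\widetilde{\mathbb P}(x_t<-1)\ge(\log t)^{-6}/C.\tag{13}
$$

Let $A_n(K)$ be the event that $\sum_{i=n+1}^l(\epsilon_i(1-W_i)-W_i)\ge-K$ for all $l\in[n,t]$. Erasing the first six marks in $(n,t]$, or all of them if there are fewer, maps $A_n(6)$ into $A_n(0)$. Summing over preimages,

$$
\widetilde{\mathbb P}(A_n(6))\le\Big(1+\sum_{i\le t}\frac{vp_i}{1-vp_i}\Big)^6\,\widetilde{\mathbb P}(A_n(0))\le C(\log t)^6\,\widetilde{\mathbb P}(A_n(0)).
$$

Put $u_n=\widetilde{\mathbb P}(|x_n|\le1)$. If $n$ is the last time in $[0,t-3]$ with $|x_n|\le1$, then $|x_{n+3}|\le4$ and $A_{n+3}(6)$ occurs. By independence,
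$$1\le\sum_{n\le t-3}u_n\,\widetilde{\mathbb P}(A_{n+3}(6)).$$

Conversely, suppose that $|x_n|\le1$, the next three guesses are $-1$, and $A_{n+3}(0)$ occurs. Then $x_t<-1$, and the last visit to $[-1,1]$ before $t$ is at time $n$, $n+1$ or $n+2$. Each history is thus counted for at most three values of $n$, so
$$\widetilde{\mathbb P}(x_t<-1)\ge\frac{b^3}3\sum_{n\le t-3}u_n\,\widetilde{\mathbb P}(A_{n+3}(0)).$$
The last three displays prove (13).

Let $G_t=d\widetilde{\mathbb P}/d\mathbb P$ on $\mathcal F_t$, and let $\lambda>0$ be small. Under $\widetilde{\mathbb P}$, the conditional mean of $(G_i/G_{i-1})^\lambda$ is either $1$ or, for some $\mu\in\{a,b\}$,

$$
vp_i\Big(\frac v\mu\Big)^\lambda+\frac{(1-vp_i)^{1+\lambda}}{(1-\mu p_i)^\lambda}=1+p_i\Big(\frac{\lambda b}\kappa+O(\lambda^2)\Big)+O(p_i^2).
$$

Fix $\xi>bc/\kappa$. By Markov's inequality with $\lambda$ small, $\widetilde{\mathbb P}(G_t>t^\xi)$ decays polynomially. With (13), this gives
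$$\mathbb P(x_t<-1)\ge t^{-\xi}(\log t)^{-6}/C,$$
which proves the first claim.

If $\limsup_tt\,\mathsf P_{e,t}<\kappa$, the bound $\mathsf P_{e,t}\ge bp_t$ shows that eventually $p_t\le c/t$ for some $c$ with $bc<\kappa$. The first claim then gives $t\,\mathsf P_{e,t}\to\infty$, a contradiction. ∎

## 5 Conclusion and Outlook

The window of [10] and the optimal constant of [11] both depend on the players agreeing with each other. Two different beliefs are enough to pass both limits. Several questions remain open.

1. Theorem 2 does not settle the critical cases $\rho_+=\rho_0$ and $\rho_-=\rho_1$, or give the exact learning rate inside the window.
2. For $1<\gamma<2$, we do not know whether three or more beliefs can tolerate a ratio above $\gamma^5$.
3. We do not claim that $\kappa'$ is optimal. The order $1/t$ cannot be improved: the first two signals are wrong and no later revealer has a right signal up to time $t$ with probability of order $t^{-ac}$. Together with $\mathsf P_{e,t}\ge bp_t$, this places the best constant over all populations in $[1/\gamma,\kappa']$.
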